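\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmicx,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\abs}[1]{\left| #1 \right|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Bayes consistent 1-NN classifier\\ without independence or mixing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
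Regularized $1$-nearest neighbor rules are known to be strongly Bayes consistent for iid samples in every essentially separable metric space. For general stationary ergodic samples, no learner is consistent. We locate the boundary between these two regimes on the scale of the strong mixing coefficients $\alpha(g)$, which always lie in $[0,1/4]$. A single margin-regularized $1$-NN classifier is strongly Bayes consistent, in every essentially separable metric space and for countably many labels, for every stationary ergodic process with $\alpha(g)<1/4$ for at least one gap $g$. The coefficients need not be known and need not tend to zero. For no learner can the inequality be made non-strict, or the class of spaces be enlarged. The classifier reads its margin off the cost of matching adjacent stretches of the sample, and it stores a vanishing fraction of the examples.
\end{abstract}

\section{Introduction}

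The $1$-nearest neighbor ($1$-NN) rule fails to attain the Bayes risk $R^*$ on most noisy problems \citep{cover1967}. The classical remedy is a vote among a growing number of neighbors. This works in $\R^d$ \citep{stone1977}, but not in all separable metric spaces \citep{cerou2006}. Another remedy is to keep a single neighbor and edit the sample. \citet{kw2015} proved that discarding examples until the two classes are separated by a well-chosen margin gives a strongly Bayes consistent $1$-NN classifier in bounded doubling spaces. The assumptions on the space have since been removed as far as they can be. \citet{hksw2021} gave a $1$-NN rule that is strongly consistent in all \emph{essentially separable} metric spaces, and showed that no other metric space admits a universally consistent learner.

These theorems all assume an iid sample. Data from a sensor, a simulation or a Markov chain are not of this kind, and it is rarely known how quickly their dependence decays. The difficulty is a real one: \citet{nobel1999} proved that no learner is consistent for all stationary ergodic processes, even on $[0,1]$. The usual response is to postulate a mixing rate and regularize accordingly. Without a rate, $n$ observations may carry as little information as $\log\log n$ independent ones, or less, and it is unclear how much regularization to apply.

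This paper shows that no rate is needed. It is enough that, across one gap, past and future are not maximally dependent.

\paragraph{Main results.}
Let $Z_t=(X_t,Y_t)$, $t\in\Z$, be a stationary process with instances in a metric space $(\X,\rho)$ and labels in a countable set. Its strong mixing coefficients are
\begin{equation}
\label{eq:alpha}
\alpha(g)=\sup\set{\abs{\P(A\cap B)-\P(A)\P(B)}:\ A\in\sigma(Z_t:t\le0),\ B\in\sigma(Z_t:t\ge g)},
\end{equation}
and $\alpha(g)\le1/4$ holds for every process. Our assumption is that
\begin{equation}
\label{eq:cond}
\text{the process is ergodic, and $\alpha(g)<1/4$ for some $g\ge1$.}
\end{equation}
This covers iid samples and all $\alpha$-mixing processes (those with $\alpha(g)\to0$), however slowly they mix. It also covers some processes that do not mix at all; a deterministic cycle of length three has $\alpha(g)=2/9$ for all $g$.

Given $Z_1,\ldots,Z_n$, the learner computes the average cost $D_n$ of optimally matching a block of consecutive examples to the block that follows it. It then extracts a large sub-sample with margin about $\sqrt{D_n}$, thins it, and returns the induced $1$-NN classifier $h_n$. Theorem~\ref{thm:main} states that in every essentially separable space, and for every process satisfying (\ref{eq:cond}),
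\[
R(h_n)\longrightarrow R^*\qquad\text{almost surely,}
\]
where risks refer to the law of $Z_1$. In addition, $h_n$ stores $o(n)$ examples, all with their original labels, and the fraction of examples discarded to enforce the margin converges to $R^*$.

In this generality the blocks are matched in an auxiliary tree metric, which is built once from $(\X,\rho)$ and does not depend on the process. The metric $\rho$ itself can be used if the space is doubling, or if the process is $\beta$-mixing at an arbitrary rate. The learner then needs nothing but the pairwise distances and the labels. Each of these two cases strictly contains the setting of \citet{kw2015}, and the second strictly contains that of \citet{hksw2021}.

The theorem is optimal in two respects. Essential separability is necessary already for iid samples, by \citet{hksw2021}. And ``$<1/4$'' cannot be weakened to ``$\le1/4$'', by \citet{nobel1999}. Theorem~\ref{thm:lower} gives a short proof of the latter fact that uses only reversible Markov chains. Our guarantees are asymptotic, and we claim no rate of convergence.

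\paragraph{Related work.}
The margin-based approach rests on the link between $1$-NN rules and Lipschitz functions found by \citet{luxburg2004}. It was made algorithmic, through minimum vertex covers, by \citet{gkk2014}, and thinning a separated sample to a net is due to \citet{gkn2018}. Vertex cover is hard for more than two labels, and later work turned to plurality votes in Voronoi cells \citep{ksu2017,ksw2017}. This led to the universally consistent rules OptiNet \citep{hksw2021} and Proto-NN \citep{gw2021}, the closest predecessors of our result. Rates for these two rules were obtained by \citet{kerem2023} and \citet{gkw2026}; see \citet{gpww2026} for recent work on $k$-NN in metric spaces. All of these analyses are for independent data.

For dependent data, uniform laws of large numbers over a \emph{fixed} class pass from iid to $\beta$-mixing samples \citep{nobel1993}, and they come with rates when the coefficients do \citep{yu1994}. Bayes consistency requires a growing class, and the question is how fast it may grow. \citet{steinwart2009} showed that support vector machines are consistent for any process obeying a law of large numbers, with a regularization sequence that depends on the process. They also showed that the sequence can be fixed in advance under a polynomial bound on $\alpha(g)$. \citet{yakowitz1999} treat all ergodic processes but impose a Lipschitz condition on the regression function. \citet{hanneke2021} characterizes the instance processes under which some learner can learn every target function, and proves that no single inductive learner serves all of them. We are not aware of an earlier learner of any type, even on $[0,1]$, that was shown to be Bayes consistent for all $\alpha$-mixing processes.

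The main new tools are Lemmas~\ref{lem:shared} and~\ref{lem:ergodic}. They are in the spirit of the zero--one laws of Berbee and Bradley, in which a mixing coefficient below its maximal value has strong consequences \citep[see][]{bradley2005}. Standard devices used in the proofs are credited where they appear.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Metric spaces.}
The space $(\X,\rho)$ carries its Borel $\sigma$-algebra and may be unbounded or incomplete. It is \emph{essentially separable} if every Borel probability measure on it is concentrated on a separable subset. It is \emph{doubling} if, for some $\lambda<\infty$, each ball of radius $r$ is covered by $\lambda$ balls of radius $r/2$. We put $\rho(x,\emptyset)=\infty$.

Blocks of examples will be compared in a \emph{matching metric} $\tau$, which is one of the following two.
\begin{itemize}
\item The \emph{native metric} is $\tau=\min\set{\rho,1}$.
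\item For the \emph{tree metric}, fix a well-ordered dense subset of $\X$ (a dense sequence, if $\X$ is separable). For $k\ge1$, let $q_k(x)$ be its first element at distance less than $2^{-k-1}$ from $x$. Put
\[
\tau(x,x')=\inf\set{2^{-k}:\ k\ge0,\ q_i(x)=q_i(x')\text{ for all }1\le i\le k}.
\]
This is an ultrametric.
\end{itemize}
In both cases $\min\set{\rho,1}\le\tau\le1$.

\paragraph{Learning model.}
The label set $\Y$ is finite or countably infinite. The process $(Z_t)_{t\in\Z}$ is stationary, $P$ is the law of $Z_1$, and $\mu$ is the law of $X_1$. We assume that $\mu(\X_0)=1$ for some closed separable $\X_0\subseteq\X$. This is automatic in an essentially separable space, and the learner does not know $\X_0$. The analysis takes place on $(\X_0\times\Y)^{\Z}$, with the shift $T$ defined by $Z_t\circ T=Z_{t+1}$. We write $A_Nf=N^{-1}\sum_{t=0}^{N-1}f\circ T^t$ for ergodic averages.

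A random variable is a \emph{function of the past} if it is $\sigma(Z_t:t\le0)$-measurable, and a \emph{function of the future} if it is $\sigma(Z_t:t\ge1)$-measurable. Let $\beta(g)$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge g}$ and the product of their laws. The process is \emph{$\beta$-mixing} if $\beta(g)\to0$. Such a process is ergodic and has $\alpha(g)\le\beta(g)$, so it satisfies (\ref{eq:cond}).

The risk of a measurable $h:\X\to\Y$ is $R(h)=P\set{(x,y):h(x)\ne y}$, and $R^*=\inf_hR(h)$. A learner maps $S=(Z_1,\ldots,Z_n)$ to a classifier $h_n$. It is \emph{strongly Bayes consistent} for the process if $R(h_n)\to R^*$ almost surely.

\paragraph{Sub-samples and nets.}
Sub-samples are counted with multiplicity. For a sub-sample $\tilde S$, let $\tilde S_y$ be the set of its instances with label $y$, and let $h_{\tilde S}$ be the $1$-NN classifier it induces in the metric $\rho$, with ties broken by index. We call $\tilde S$ \emph{$\g$-separated} if any two of its examples with different labels are at $\rho$-distance at least $\g$. An \emph{$r$-net} of $\tilde S$ is a maximal subset whose pairwise $\rho$-distances are at least $r$.

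\paragraph{Blocks and matchings.}
The empirical measure of a block of length $b$ is $P_{s,b}=b^{-1}\sum_{t=s+1}^{s+b}\delta_{Z_t}$, and $P_n=P_{0,n}$. For $0<\g\le1$ define a metric on $\X_0\times\Y$ by
\[
c_\g\big((x,y),(x',y')\big)=
\begin{cases}
\min\set{1,\tau(x,x')/\g}&\text{if }y=y',\\
1&\text{otherwise.}
\end{cases}
\]
The associated Wasserstein distance is $W_\g(Q,Q')=\sup_\varphi\abs{\int\varphi\,dQ-\int\varphi\,dQ'}$, where $\varphi$ ranges over the functions that are $1$-Lipschitz for $c_\g$. It is convex in each argument, nonincreasing in $\g$, and at most the total variation distance. Since $c_\g\le c_1/\g$,
\begin{equation}
\label{eq:scale}
W_\g\le W_1/\g .
\end{equation}
For two blocks of equal length, Kantorovich--Rubinstein duality expresses it as a minimum over permutations:
\begin{equation}
\label{eq:match}
W_\g(P_{s,b},P_{s',b})=\min_{\sigma}\frac1b\sum_{i=1}^bc_\g(Z_{s+i},Z_{s'+\sigma(i)}).
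\end{equation}
Measurability is addressed in Appendix~\ref{app:metric}.

\section{Learning Algorithm: $1$-NN with a Matching-Based Margin}
\label{sec:alg}

Like the learner of \citet{kw2015}, ours has an inner routine that enforces a given margin and an outer routine that chooses the margin. Their outer routine minimizes an iid generalization bound. No such bound is available here, and the main change is to replace it.

\paragraph{Inner routine: enforcing a margin $\g$.}
Algorithm~\ref{alg:inner} carves the sample into cells, leaves a buffer of width $\g$ between them, and keeps a most frequent label in each cell.

\begin{algorithm}
\caption{extracting a large $\g$-separated sub-sample}
\label{alg:inner}
\begin{algorithmic}[1]
\Function{Inner}{$S,\g$}
\For{$i=1,\ldots,\lfloor1/\g\rfloor$}
\State for $l=1,\ldots,n$, form the cell
\[
C^i_l=\set{t\le n:\ \rho(X_t,X_l)<i\g,\ \ \rho(X_t,X_{l'})\ge(i+1)\g\text{ for all }l'<l}
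\]
\State choose a most frequent label in each nonempty cell
\State let $\tilde S^i$ consist of the examples that lie in a cell and carry its chosen label
\EndFor
\State\Return a largest $\tilde S^i$
\EndFunction
\end{algorithmic}
\end{algorithm}

If $t'\in C^i_{l'}$ and $t\in C^i_l$ with $l'<l$, then $\rho(X_t,X_{t'})\ge\rho(X_t,X_{l'})-\rho(X_{t'},X_{l'})>\g$. The output is therefore $\g$-separated. It is nonempty because $1\in C_1^i$. We denote the discarded fraction by
\begin{equation}
\label{eq:e}
e_n(\g)=1-\abs{\textsc{Inner}(S,\g)}/n .
\end{equation}
The proofs apply unchanged to any routine whose output is $\g$-separated and at least as large. For two labels, one may thus use the minimum vertex cover routine of \citet{gkk2014} and \citet{kw2015}.

\paragraph{Outer routine: choosing $\g$.}
For $n\ge4$, let $b=b_n$ be the largest number of the form $2^{2^j}$, $j=0,1,\ldots$, that does not exceed $\sqrt n$, and let $N_n=n-2b+1$. Set
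\begin{equation}
\label{eq:gamma}
D_n=\frac1{N_n}\sum_{s=0}^{N_n-1}W_1(P_{s,b},P_{s+b,b}),
\qquad
\g_n=\sqrt{\max\set{D_n,1/n}}\ \in(0,1].
\end{equation}
The learner computes $\tilde S_n=\textsc{Inner}(S,\g_n)$, greedily selects a $(\g_n/2)$-net $S_n^\circ$ of $\tilde S_n$, and returns $h_n=h_{S_n^\circ}$.

By (\ref{eq:match}), computing $D_n$ amounts to at most $n$ assignment problems, each solvable in $O(b^3)$ steps. The inner routine is called once and tries at most $\sqrt n$ radii, at $O(n^2)$ steps each. The total is $O(n^{2.5})$ steps, where an evaluation of $\rho$ or $\tau$ counts as one step.

\section{Consistency proof}
\label{sec:proof}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
symbol & meaning & formally\\
\hline
$F_b(\g)$ & mean distance between adjacent blocks & $\E\,W_\g(P_{0,b},P_{b,b})$\\
$G_b(\g)$ & mean distance from a block to $P$ & $\E\,W_\g(P_{0,b},P)$\\
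$\wh F_n(\g)$ & sample version of $F_{b_n}(\g)$ & $N_n^{-1}\sum_{s=0}^{N_n-1}W_\g(P_{s,b_n},P_{s+b_n,b_n})$\\
$\wh G_n(\g)$ & sample version of $G_{b_n}(\g)$ & $N_n^{-1}\sum_{s=0}^{N_n-1}W_\g(P_{s,b_n},P)$\\
\hline
\end{tabular}
\caption{The quantities used in the proof. Only $\wh F_n$ is observable, and $D_n=\wh F_n(1)$.}
\label{tab:notation}
\end{table}

\begin{theorem}
\label{thm:main}
Let $(\X,\rho)$ be a metric space, let $\Y$ be countable, and let $(Z_t)$ be a stationary process on $\X\times\Y$ whose instance marginal is concentrated on a separable set. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] the process satisfies (\ref{eq:cond}), and $\tau$ is the tree metric;
\item[(b)] the process satisfies (\ref{eq:cond}), $\X$ is doubling, and $\tau$ is the native metric;
\item[(c)] the process is $\beta$-mixing, and $\tau$ is the native metric.
\end{enumerate}
Then, almost surely,
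\[
R(h_n)\to R^*,\qquad e_n(\g_n)\to R^*,\qquad \abs{S_n^\circ}/n\to0 .
\]
\end{theorem}

The hypotheses of the theorem are in force throughout this section; in particular, (\ref{eq:cond}) holds. Following the plan of \citet{kw2015}, we split the excess risk at an empirical quantity,
\begin{equation}
\label{eq:decomp}
R(h_n)-R^*=\big(R(h_n)-e_n(\g_n)\big)+\big(e_n(\g_n)-R^*\big)=\mathrm{(I)}+\mathrm{(II)},
\end{equation}
and show that each term has a nonpositive upper limit. Table~\ref{tab:notation} defines the quantities $F_b,G_b,\wh F_n,\wh G_n$. Proofs not given in this section are in the Appendix.

\subsection{The term (I)}

The margin reduces this term to a distance between measures.

\begin{lemma}
\label{lem:margin}
Let $0<\g\le1$, let $\tilde S$ be a nonempty $\g$-separated sub-sample of $S$, and let $S^\circ$ be a $(\g/2)$-net of $\tilde S$. Then
\[
R(h_{S^\circ})\le1-|\tilde S|/n+4W_\g(P_n,P).
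\]
Moreover, $\abs{S^\circ}\le b+4nW_\g(P_n,P_{s,b})$ for every $s$ and $b$.
\end{lemma}

We must therefore show that $W_{\g_n}(P_n,P)\to0$. The learner only sees that adjacent blocks resemble each other, and in a general ergodic process they could do so while being far from $P$. In that event, however, past and future would share a slowly changing piece of random information. The next lemma shows that (\ref{eq:cond}) rules this out. For countably valued random variables $u,v$, put
\[
\delta(u,v)=\P(u\ne v)+\P(v\circ T\ne v).
\]

\begin{lemma}
\label{lem:shared}
For every $\eps>0$ there is a $K<\infty$ with the following property. If $u$ is a function of the past and $v$ a function of the future, both with values in a countable set, and $v'$ is an independent copy of $v$, then
\[
\P(v\ne v')\le\eps+K\,\delta(u,v).
\]
\end{lemma}

The constant $K$ depends on the process and on $\eps$, but not on $u$, $v$ or their range.

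\begin{proof}
We first find a $K$ such that $\Var(v)\le\eps+K\delta(u,v)$ whenever $u,v$ take values in $\set{-1,1}$. Suppose there is none. Then $\eps<1$, and there are such pairs $(u_j,v_j)$ with
\[
\delta_j:=\delta(u_j,v_j)\le1/j,\qquad\abs{\E v_j}\le c:=\sqrt{1-\eps}<1 .
\]
We will multiply several of them to obtain an almost fair sign that both past and future know.

Let $w$ be any random variable with $\abs w\le1$. Stationarity gives $\E[wv_j]=\E[(w\circ T^t)(v_j\circ T^t)]$ and $\P(v_j\circ T^t\ne v_j)\le t\delta_j$. Averaging over $0\le t<N$, we get $\abs{\E[wv_j]-\E[(A_Nw)v_j]}\le2N\delta_j$, and so
\[
\abs{\Cov(w,v_j)}\le2N\delta_j+\E\abs{A_Nw-\E w}.
\]
Letting $j\to\infty$ and then $N\to\infty$, the ergodic theorem yields $\Cov(w,v_j)\to0$.

Fix $\eta>0$ and an integer $r\ge1$ with $c^r\le\eta$. Starting from $w_0=1$, choose $j_1,\ldots,j_r$ in turn so that $\delta_{j_i}\le\eta/r$ and $\abs{\Cov(w_{i-1},v_{j_i})}\le\eta/r$, and put $w_i=w_{i-1}v_{j_i}$. Then $\abs{\E w_i}\le c\abs{\E w_{i-1}}+\eta/r$, whence $\abs{\E w_r}\le2\eta$. The product $u=u_{j_1}\cdots u_{j_r}$ is a function of the past, and $\delta(u,w_r)\le\eta$ by a union bound.

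Take $g$ as in (\ref{eq:cond}). The sign $w=w_r\circ T^{g-1}$ is $\sigma(Z_t:t\ge g)$-measurable, and $\P(u\ne w)\le g\eta$. Applying (\ref{eq:alpha}) to the events $\set{u=1}$ and $\set{w=1}$ gives
\[
4\alpha(g)\ge\Cov(u,w)\ge1-2g\eta-2\eta .
\]
Since $\eta$ is arbitrary, this contradicts $\alpha(g)<1/4$.

Now let $u,v$ be countably valued. Attach an independent fair sign $\xi(a)$ to each possible value $a$. For every realization of $\xi$,
\[
\Var(\xi(v))\le\eps+K\delta(\xi(u),\xi(v))\le\eps+K\delta(u,v).
\]
The left-hand side equals $2\P(\xi(v)\ne\xi(v'))$, whose average over $\xi$ is $\P(v\ne v')$.
\end{proof}

We use Lemma~\ref{lem:shared} twice. Applied to a hash of a block, it shows that blocks which are close to their neighbors are close to $P$, uniformly in the scale.

\begin{lemma}
\label{lem:blocks}
For every $\eps>0$ there is a $K'<\infty$ such that, for all $b\ge1$ and $0<\g\le1$,
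\[
G_b(\g)\le\eps+K'\big(F_b(\g)+1/b\big).
\]
\end{lemma}

Applied to a vector of ergodic averages, it gives a substitute for concentration inequalities. This is an ergodic theorem for a changing sequence of functions, with waiting times that depend neither on the process nor on the functions' values.

\begin{lemma}
\label{lem:ergodic}
For $i\ge1$, let $f_i$ be a measurable $[0,1]$-valued function of $(Z_1,\ldots,Z_{\ell_i})$, where $\ell_i\ge1$. Let $L_i$ be positive integers with $\sum_iL_i^{-1/2}<\infty$. Then, almost surely,
\[
\lim_{i\to\infty}\ \sup_{N\ge\ell_i8^{L_i}}\abs{A_Nf_i-\E f_i}=0 .
\]
\end{lemma}

The block lengths $b_n$ were taken from a sparse set so that Lemma~\ref{lem:ergodic} can be applied to them.

\begin{lemma}
\label{lem:uniform}
Almost surely,
\[
\Delta_n:=\sup_{0<\g\le1}\max\set{\big|\wh F_n(\g)-F_{b_n}(\g)\big|,\ \big|\wh G_n(\g)-G_{b_n}(\g)\big|}\longrightarrow0,
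\]
and $\g_n\to0$.
\end{lemma}

We now combine these facts, on the event of Lemma~\ref{lem:uniform}. By (\ref{eq:scale}) and (\ref{eq:gamma}), $\wh F_n(\g_n)\le D_n/\g_n\le\g_n$. Lemma~\ref{lem:blocks} compares deterministic functions of $\g$, so it may be evaluated at the random point $\g_n$. For every $\eps>0$, this gives
\[
\wh G_n(\g_n)\le\Delta_n+G_{b_n}(\g_n)\le\Delta_n+\eps+K'\big(\g_n+\Delta_n+1/b_n\big).
\]
Hence
\begin{equation}
\label{eq:Ghat}
\wh G_n(\g_n)\to0 .
\end{equation}
Next, write $b=b_n$ and $N=N_n$, and consider
\[
\bar P=\frac1N\sum_{s=0}^{N-1}P_{s,b}=\frac1b\sum_{t=0}^{b-1}P_{t,N}.
\]
By the first expression and convexity, $W_{\g_n}(\bar P,P)\le\wh G_n(\g_n)$. In the second, each $P_{t,N}$ is the empirical measure of $N$ of the $n$ examples, so $\bar P$ is within $(n-N)/n\le2b/n$ of $P_n$ in total variation. Therefore
\begin{equation}
\label{eq:W}
W_{\g_n}(P_n,P)\le\wh G_n(\g_n)+2b_n/n\longrightarrow0,
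\end{equation}
and Lemma~\ref{lem:margin} shows that $\limsup_n\mathrm{(I)}\le0$ almost surely.

\subsection{The term (II)}

This term requires only ergodicity and a vanishing margin.

\begin{lemma}
\label{lem:approx}
Almost surely, every sequence $\g'_n\to0$ in $(0,1]$ satisfies $\limsup_ne_n(\g'_n)\le R^*$.
\end{lemma}

Since $\g_n\to0$ by Lemma~\ref{lem:uniform}, we obtain $\limsup_n\mathrm{(II)}\le0$ almost surely. The sum in (\ref{eq:decomp}) is nonnegative, so both terms tend to zero. This proves the first two assertions of Theorem~\ref{thm:main}.

For the third, choose $s<N_n$ with $W_{\g_n}(P_{s,b_n},P)\le\wh G_n(\g_n)$. Lemma~\ref{lem:margin} and the triangle inequality give
\[
\abs{S_n^\circ}/n\le b_n/n+4W_{\g_n}(P_n,P)+4\wh G_n(\g_n),
\]
which tends to zero by (\ref{eq:Ghat}) and (\ref{eq:W}). This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Sharpness}
\label{sec:sharp}

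\citet{hksw2021} proved that on a metric space that is not essentially separable, no learner is consistent for all iid processes. Together with Theorem~\ref{thm:main}(a), this shows that a metric space admits a strongly consistent learner for all processes satisfying (\ref{eq:cond}) if and only if it admits one for all iid processes.

Ergodicity cannot be dropped from (\ref{eq:cond}). Let $\X$ be a single point, and let all labels equal $1$ with probability $0.9$ and all equal $-1$ otherwise. Then $\alpha(g)=0.09$ and $R^*=0.1$. A learner that is consistent for the constant sequence $-1,-1,\ldots$ has limiting risk $0.9$ on the second event.

It remains to consider the constant $1/4$. Every process has $\alpha(g)\le1/4$, so it suffices to exclude a learner for all ergodic processes. That is the theorem of \citet{nobel1999}. The version below follows the diagonal argument of \citet{adams1998}, with two-state chains in place of their cutting and stacking construction. The instance space is $\X=\set{-1,1}^{\set{0,1,\ldots}}$ with $\rho(x,x')=2^{-\min\set{k:\,x^k\ne x'^k}}$, which is compact and doubling. Learners are required to be jointly measurable in the sample and the test point.

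\begin{theorem}
\label{thm:lower}
For every learner on this space with $\Y=\set{-1,1}$, there is a stationary, ergodic, reversible Markov chain $(Z_t)$ for which $\E R(h_n)$ does not converge to $R^*$.
\end{theorem}

\begin{proof}
Let $p=(p_k)_{k\ge1}$ satisfy $0\le p_k\le2^{-k}$, and take the following independent sequences of signs. The $Y_t$ are iid and fair. The $\Theta^0_t$ are iid and equal to $1$ with probability $3/4$. For $k\ge1$, $(\Theta^k_t)_t$ is the stationary chain that changes sign with probability $p_k$ at each step; if $p_k=0$, we set $\Theta^k_t\equiv1$. Put $X_t^k=Y_t\Theta_t^k$. Up to a bijection of the state space, $(Z_t)$ is a product of reversible chains that are mixing in the ergodic-theoretic sense. It is therefore a reversible ergodic chain.

If all $p_k$ are positive, the marginal law $P^\circ$ does not depend on $p$. Under it, the coordinates $X^k$, $k\ge1$, are iid fair signs independent of $(X^0,Y)$. So the Bayes risk is $1/4$, and the classifier $x\mapsto x^k$ has risk $1/2$ for $k\ge1$.

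If $p_k$ alone is zero, the marginal law $P^k$ is $P^\circ$ conditioned on $Y=X^k$, and the Bayes risk is $0$. The instance marginal of $P^k$ has density $2P^\circ(Y=x^k\mid X=x)\ge1/2$ with respect to that of $P^\circ$. Denoting the two risks by $R^k$ and $R^\circ$, we conclude that
\begin{equation}
\label{eq:tworisks}
R^\circ(h)\ge\tfrac12-2R^k(h)\qquad\text{for every }h.
\end{equation}

Suppose the learner is consistent in expectation for every $p$. Start from $p_k=2^{-k}$, $k_0=0$ and $n_0=1$, and carry out the following steps at stage $i=1,2,\ldots$
\begin{enumerate}
\item Pick $k_i>k_{i-1}$ with $n_{i-1}\sum_{k\ge k_i}2^{-k}\le1/32$.
\item Let $p^{(i)}$ be the current $p$ with its $k_i$-th entry replaced by $0$. Pick $n_i>n_{i-1}$ such that $\E R^{k_i}(h_{n_i})\le1/32$ under $p^{(i)}$.
\item Reset $p_{k_i}$ to $\min\set{2^{-k_i},1/(32n_i)}$.
\end{enumerate}
Each entry is changed at most once, and the final $p$ has only positive entries.

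Condition the chain with the final $p$ on $\Theta_1^{k_i}=1$, an event of probability $1/2$. By coupling the sign changes, its first $n_i$ observations can be made equal to those under $p^{(i)}$, except with probability at most
\[
n_i\sum_k\big|p_k-p_k^{(i)}\big|\le n_ip_{k_i}+n_i\sum_{k\ge k_{i+1}}2^{-k}\le\frac1{16}.
\]
By (\ref{eq:tworisks}), the conditional expectation of $R^\circ(h_{n_i})$ is at least $\frac12-\frac1{16}-\frac1{16}=\frac38$. On the complementary event, $R^\circ(h_{n_i})\ge\frac14$. Hence $\E R^\circ(h_{n_i})\ge\frac14+\frac1{16}$ for all $i$, a contradiction.
\end{proof}

We leave open whether the native metric suffices under (\ref{eq:cond}) in all separable spaces.

\appendix
\section{Appendix}

\subsection{Facts about the matching metrics}
\label{app:metric}

\paragraph{Measurability.}
Each level set of $q_k$ is an open ball minus a union of open balls, and so is Borel. Moreover, $q_k$ takes only countably many values on $\X_0$. To see this, fix a countable base of $\X_0$. For each value $q$, choose $x\in\X_0$ with $q_k(x)=q$, and a basic set that contains $x$ and lies in the open ball of radius $2^{-k-1}$ about $q$. No earlier value can receive the same basic set, since its ball does not contain $x$.

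Hence, for both choices of $\tau$, the space $(\X_0,\tau)$ is separable and has the same Borel sets as $(\X_0,\rho)$. The quantities $W_\g(P_{s,b},P)$ and $W_\g(P_{s,b},P_{s',b})$ are $c_\g$-Lipschitz in each example, so they are random variables.

\paragraph{Partitions.}
For a countable Borel partition $\pi$ of $\X_0$, let
\[
\TV_\pi(Q,Q')=\frac12\sum_{V\in\pi}\sum_{y\in\Y}\abs{Q(V\times\set y)-Q'(V\times\set y)}.
\]
If all cells have $\tau$-diameter at most $\eps\g$, then
\begin{equation}
\label{eq:WTV}
W_\g\le\eps+\TV_\pi .
\end{equation}
Indeed, after adding a constant, a $1$-Lipschitz $\varphi$ takes values in $[0,1]$. On each set $V\times\set y$, it exceeds its infimum over that set by at most $\eps$.

The next fact is standard \citep{bartal1996,gupta2003}; we include its proof.

\begin{lemma}
\label{lem:partition}
In cases (a) and (b) of Theorem~\ref{thm:main}, there is a $\kappa\ge1$ with the following property. For each $0<d\le1$, there is a random countable Borel partition of $\X_0$ whose cells have $\tau$-diameter at most $d$, and which separates any given $x,x'$ with probability at most $\kappa\,\tau(x,x')/d$.
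\end{lemma}

\begin{proof}
For the tree metric, take the classes of the equivalence relation $\tau(x,x')\le d$, and $\kappa=1$.

In the doubling case, enumerate a maximal subset of $\X_0$ with pairwise distances at least $d/4$, and call its points centers. Draw $r$ uniformly from $[d/4,d/2]$, and assign each $x$ to the first center at distance less than $r$. The cells have diameter at most $d$.

We may assume that $\tau(x,x')<d$, so that $\tau(x,x')=\rho(x,x')$. If $x$ and $x'$ are separated, then the $r$-ball about some center contains exactly one of them. For a given center, this has probability at most $4\rho(x,x')/d$, and it is possible only if the center is within $d/2$ of $x$ or of $x'$. A ball of radius $d/2$ is covered by $\lambda^3$ balls of radius $d/16$, each containing at most one center. So $\kappa=8\lambda^3$ works.
\end{proof}

\subsection{Proof of Lemma \ref{lem:margin}}

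Let $\varphi(x,y)=\min\{1,4\rho(x,\tilde S_y)/\g\}$. Since $\g\le1$ and $\tau\ge\min\set{\rho,1}$, this function is $4$-Lipschitz for $c_\g$. It vanishes on $\tilde S$.

Suppose that $\varphi(x,y)<1$, so that $\rho(x,\tilde x)<\g/4$ for some $\tilde x\in\tilde S_y$. Some net point is at distance less than $\g/2$ from $\tilde x$. It has label $y$ by separation, and its distance from $x$ is less than $3\g/4$. Every net point with another label is at least $\g$ from $\tilde x$, and hence more than $3\g/4$ from $x$. Thus $h_{S^\circ}(x)=y$. It follows that
\[
R(h_{S^\circ})\le\int\varphi\,dP\le\int\varphi\,dP_n+4W_\g(P_n,P)\le1-|\tilde S|/n+4W_\g(P_n,P).
\]

For the second claim, let $\psi(x,y)=\min\set{1,4\rho(x,\set{X_{s+1},\ldots,X_{s+b}})/\g}$. This function is $4$-Lipschitz for $c_\g$ and has integral $0$ under $P_{s,b}$. So at most $4nW_\g(P_n,P_{s,b})$ examples have $\psi=1$. All others lie in one of $b$ open balls of radius $\g/4$, and each such ball contains at most one net point.\qed

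\subsection{Proof of Lemma \ref{lem:blocks}}

We may assume that $\eps\le1$. Let $P'_b$ be an independent copy of $P_b$. Its mean is $P$, so Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
G_b(\g)\le\E\,W_\g(P_b,P'_b).
\end{equation}
Note that $P_{-b,b}$ is a function of the past, that $P_{0,b}$ is a function of the future, and that $F_b(\g)=\E\,W_\g(P_{-b,b},P_{0,b})$.

\paragraph{Case (c).}
Choose $g$ with $\beta(g)\le\eps$. The measures $P_{0,b}$ and $P_{g,b}$ are within $g/b$ in total variation, and $0\le W_\g\le1$. Therefore
\[
\E\,W_\g(P_b,P'_b)\le\beta(g)+\E\,W_\g(P_{-b,b},P_{g,b})\le\eps+F_b(\g)+g/b,
\]
and $K'=g$ works.

\paragraph{Cases (a) and (b).}
Fix a countable Borel partition $\pi$ with cells of $\tau$-diameter at most $\eps\g$. We use the min-wise hashing of \citet{broder1997}. Encode the empirical measure $Q$ of a block of length $b$ by the $b$-element set
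\[
M(Q)=\set{(V,y,i):\ V\in\pi,\ y\in\Y,\ i\in\Z,\ 1\le i\le b\,Q(V\times\set y)}.
\]
Give the countably many possible triples independent weights, uniform on $[0,1]$, and let $H(Q)$ be the lightest element of $M(Q)$.

If $\TV_\pi(Q,Q')=t$, then $M(Q)$ and $M(Q')$ have an intersection of size $b(1-t)$ and a union of size $b(1+t)$. The two hashes agree exactly when the lightest element of the union lies in the intersection. So the probability over the weights that $H(Q)\ne H(Q')$ is
\begin{equation}
\label{eq:hash}
\frac{2t}{1+t}\in[t,2t].
\end{equation}

For fixed weights, apply Lemma~\ref{lem:shared} to $u=H(P_{-b,b})$ and $v=H(P_{0,b})$. Here $v\circ T=H(P_{1,b})$ and $\TV_\pi(P_{0,b},P_{1,b})\le1/b$. Averaging over the weights and using (\ref{eq:hash}) on both sides,
\[
\E\,\TV_\pi(P_b,P'_b)\le\eps+2K\big(\E\,\TV_\pi(P_{-b,b},P_{0,b})+1/b\big).
\]
By (\ref{eq:jensen}) and (\ref{eq:WTV}), it follows that
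\begin{equation}
\label{eq:fixedpi}
G_b(\g)\le2\eps+2K\big(\E\,\TV_\pi(P_{-b,b},P_{0,b})+1/b\big),
\end{equation}
where $K$ does not depend on $\pi$, $b$ or $\g$.

Now draw $\pi$ from Lemma~\ref{lem:partition} with $d=\eps\g$, independently of the process. Two given examples $z,z'$ fall in different sets $V\times\set y$ with probability at most $(\kappa/\eps)\,c_\g(z,z')$. This is trivial if $c_\g(z,z')=1$, and otherwise it is the conclusion of that lemma. For any matching of two blocks, $\TV_\pi$ is at most the fraction of matched pairs that are split in this way. Taking the optimal matching in (\ref{eq:match}), we see that the average of $\TV_\pi(P_{-b,b},P_{0,b})$ over $\pi$ is at most $(\kappa/\eps)W_\g(P_{-b,b},P_{0,b})$. Averaging (\ref{eq:fixedpi}) over $\pi$ thus gives
\[
G_b(\g)\le2\eps+\frac{2K\kappa}{\eps}\big(F_b(\g)+1/b\big).
\]
Replacing $\eps$ by $\eps/2$ finishes the proof.\qed

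\subsection{Proof of Lemma \ref{lem:ergodic}}

\paragraph{Step 1: a scale at which past and future agree.}
This step is the energy argument familiar from quantitative forms of the mean ergodic theorem \citep[e.g.,][]{avigad2010}. Fix $i$ and drop it from the notation. The average $A_{2m}f$ is the midpoint of $A_mf$ and $A_mf\circ T^m$, which have the same law. By the parallelogram identity,
\[
\E\big(A_mf-A_mf\circ T^m\big)^2=4\Var(A_mf)-4\Var(A_{2m}f).
\]
Sum this over $m=\ell2^k$ for $L\le k<2L$. The right-hand side telescopes to at most $1$, because a $[0,1]$-valued variable has variance at most $1/4$. So there is a deterministic $m$ with
\[
\ell2^L\le m\le\ell4^L,\qquad\E\abs{A_mf-A_mf\circ T^m}\le L^{-1/2}.
\]
Put $v=A_mf$ and $u=v\circ T^{-(m+\ell)}$. Since $v$ depends only on $Z_1,\ldots,Z_{m+\ell-1}$, it is a function of the future, and $u$ is a function of the past. Also $\abs{v\circ T-v}\le1/m$ everywhere, so
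\[
\E\abs{u-v}=\E\big|v-v\circ T^{m+\ell}\big|\le L^{-1/2}+\ell/m.
\]
Restoring the index, we have $\E v_i=\E f_i$ and
\begin{equation}
\label{eq:uv}
\E\abs{u_i-v_i}+\E\abs{v_i\circ T-v_i}\le L_i^{-1/2}+2^{1-L_i}\le2L_i^{-1/2}.
\end{equation}

\paragraph{Step 2: all the $v_i$ concentrate at once.}
Let $\Phi_I=\sup_{i\ge I}\abs{v_i-\E f_i}$. We claim that $\E\Phi_I\to0$ as $I\to\infty$.

Fix $\eps>0$ and take $K$ from Lemma~\ref{lem:shared}. For $\theta\in[0,1)$, let $[a]_\theta=\lfloor a/\eps+\theta\rfloor$. If $\abs{a-a'}\ge\eps$, then $[a]_\theta\ne[a']_\theta$ for every $\theta$. In general, the set of $\theta$ with $[a]_\theta\ne[a']_\theta$ has measure at most $\abs{a-a'}/\eps$.

For $J\ge I$, apply Lemma~\ref{lem:shared} to the integer vectors $([u_i]_\theta)_{I\le i\le J}$ and $([v_i]_\theta)_{I\le i\le J}$. Bound $\delta$ by a sum over the coordinates, integrate over $\theta$, and use (\ref{eq:uv}). With $(v_i')$ an independent copy of the whole sequence $(v_i)$, the result is
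\[
\P\Big(\max_{I\le i\le J}\abs{v_i-v'_i}\ge\eps\Big)\le\eps+\frac{2K}\eps\sum_{i\ge I}L_i^{-1/2}.
\]
By Jensen's inequality and the bound $\abs{v_i-v_i'}\le1$,
\[
\E\max_{I\le i\le J}\abs{v_i-\E f_i}\le\E\max_{I\le i\le J}\abs{v_i-v_i'}\le2\eps+\frac{2K}\eps\sum_{i\ge I}L_i^{-1/2}.
\]
The claim follows on letting $J\to\infty$, then $I\to\infty$, and then $\eps\to0$.

\paragraph{Step 3: longer averages.}
The variable $A_Nv_i$ is the average of $A_Nf_i\circ T^t$ over $0\le t<m_i$, so $\abs{A_Nf_i-A_Nv_i}\le m_i/N$. For $i\ge I$ and $N\ge\ell_i8^{L_i}$, we therefore have
\[
\abs{A_Nf_i-\E f_i}\le2^{-L_i}+A_N\Phi_I .
\]
By Birkhoff's theorem, almost surely $A_N\Phi_I\to\E\Phi_I$ as $N\to\infty$, for all $I$ simultaneously. Since $L_i\to\infty$, the upper limit of the supremum in the lemma is at most $\E\Phi_I$ for every $I$. By Step 2, it is zero.\qed

\subsection{Proof of Lemma \ref{lem:uniform}}

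Fix $j\ge3$ and $b=2^{2^j}$. Let $(f_\g)_{0<\g\le1}$ be either of the families $W_\g(P_{0,b},P_{b,b})$ and $W_\g(P_{0,b},P)$. Both consist of $[0,1]$-valued functions of $Z_1,\ldots,Z_{2b}$, and both are pointwise monotone in $\g$. For $k=0,\ldots,j$, define
\[
f_k^-=\inf\set{f_\g:\E f_\g\ge k/j},\qquad f_k^+=\sup\set{f_\g:\E f_\g\le k/j},
\]
with $\inf\emptyset=1$ and $\sup\emptyset=0$. Each nonempty infimum or supremum is the limit of a monotone sequence from its defining set. So these functions are measurable, with $\E f_k^-\ge k/j$ and $\E f_k^+\le k/j$.

Every $\g$ satisfies $k/j\le\E f_\g\le(k+1)/j$ for some $k<j$, and then $f_k^-\le f_\g\le f_{k+1}^+$. Hence, for every $N$,
\begin{equation}
\label{eq:bracket}
\sup_\g\abs{A_Nf_\g-\E f_\g}\le\frac1j+\max_{k,\pm}\abs{A_Nf_k^\pm-\E f_k^\pm}.
\end{equation}

The two families yield $4(j+1)$ functions $f_k^\pm$ for each $j$. List them all in order of increasing $j$, and assign $\ell=2b$ and $L=2^{j-2}$ to those of level $j$. Lemma~\ref{lem:ergodic} applies, since $\sum_j4(j+1)2^{-(j-2)/2}<\infty$. If $b_n=b$, then $n\ge b^2$, and because $b\ge256$,
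\[
\ell8^L=2b^{7/4}\le b^2/2\le(b-1)^2\le N_n .
\]
So the right-hand side of (\ref{eq:bracket}), taken at $b=b_n$ and $N=N_n$, tends to zero almost surely. This proves that $\Delta_n\to0$.

Finally, $D_n=\wh F_n(1)\le\Delta_n+F_{b_n}(1)\le\Delta_n+2G_{b_n}(1)$. Since $(\X_0,\tau)$ is separable, for each $\eps>0$ it has a countable Borel partition $\pi$ into cells of diameter at most $\eps$. By (\ref{eq:WTV}), $G_b(1)\le\eps+\E\,\TV_\pi(P_b,P)$. The last term vanishes as $b\to\infty$, by Birkhoff's theorem, Scheff\'e's lemma and bounded convergence. Thus $G_b(1)\to0$, and so $D_n\to0$ and $\g_n\to0$ almost surely.\qed

\subsection{Proof of Lemma \ref{lem:approx}}

Fix $\eps>0$ and a classifier $h$ with $R(h)<R^*+\eps$. A finite Borel measure on a metric space is inner regular with respect to closed sets. So there are a finite set $\Y_0\subseteq\Y$ and closed sets $E_y'\subseteq h^{-1}(y)$, $y\in\Y_0$, such that $\bigcup_yE'_y\times\set y$ has $P$-measure greater than $1-R^*-\eps$. These sets are disjoint and closed, so the sets
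\[
E_y=\set{x\in E'_y:\ \rho(x,E'_{y'})\ge d\text{ for all }y'\in\Y_0\setminus\set y}
\]
increase to $E'_y$ as $d\downarrow0$. Fix $0<d\le1$ so small that $E=\bigcup_yE_y\times\set y$ has $P(E)>1-R^*-\eps$. Two examples in $E$ at distance less than $d$ have the same label.

By separability, there are finitely many Borel sets, each of positive $\mu$-measure and of $\rho$-diameter less than $d/4$, whose union $B$ has $\mu(B)\ge1-\eps$. Call an index $t$ \emph{good} if $Z_t\in E$ and $X_t\in B$. By Birkhoff's theorem, the following two statements hold almost surely.
\begin{itemize}
\item The fraction $a_n$ of good indices among $1,\ldots,n$ has a limit, which is at least $1-R^*-2\eps$.
\item For some finite $m$, each of the sets making up $B$ contains one of $X_1,\ldots,X_m$.
\end{itemize}
The rest of the argument is deterministic.

Let $n\ge m$ and $\g\le d/8$. Let $\mathcal I$ be the set of integers $i$ with $d/4\le i\g\le d/2$. Algorithm~\ref{alg:inner} tries all of them, and $\abs{\mathcal I}\ge d/(4\g)-1\ge d/(8\g)$.

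Take a good $t\le n$ and an $i\in\mathcal I$, and let $l$ be the first index with $\rho(X_t,X_l)<(i+1)\g$. Since $X_t\in B$, we have $l\le m$. Either $t\in C_l^i$, or $i=\lfloor\rho(X_t,X_l)/\g\rfloor$. For a given $t$, the second alternative holds for at most $m$ values of $i$. So for some $i\in\mathcal I$, at most $nm/\abs{\mathcal I}$ good indices lie outside all of the cells $C_l^i$.

For this $i$, any two points in one cell are at distance less than $2i\g\le d$. The good examples in a cell therefore share a label, and the algorithm keeps at least as many examples from the cell as there are good ones in it. Consequently
\[
e_n(\g)\le1-a_n+8m\g/d .
\]
Along any sequence $\g'_n\to0$, the upper limit of the right-hand side is at most $R^*+2\eps$. Intersecting the almost sure events for $\eps=1/2,1/3,\ldots$ proves the lemma.\qed

\begin{thebibliography}{99}

\bibitem[Adams and Nobel(1998)]{adams1998}
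T.~M. Adams and A.~B. Nobel. On density estimation from ergodic processes. \emph{Annals of Probability}, 26(2):794--804, 1998.

\bibitem[Avigad et~al.(2010)]{avigad2010}
J.~Avigad, P.~Gerhardy, and H.~Towsner. Local stability of ergodic averages. \emph{Transactions of the AMS}, 362:261--288, 2010.

\bibitem[Bartal(1996)]{bartal1996}
Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.

\bibitem[Bradley(2005)]{bradley2005}
R.~C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probability Surveys}, 2:107--144, 2005.

\bibitem[Broder(1997)]{broder1997}
A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem[C\'erou and Guyader(2006)]{cerou2006}
F.~C\'erou and A.~Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM: Probability and Statistics}, 10:340--355, 2006.

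\bibitem[Cover and Hart(1967)]{cover1967}
T.~M. Cover and P.~E. Hart. Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}, 13:21--27, 1967.

\bibitem[Gottlieb et~al.(2014)]{gkk2014}
L.-A. Gottlieb, A.~Kontorovich, and R.~Krauthgamer. Efficient classification for metric data. \emph{IEEE Transactions on Information Theory}, 60(9), 2014.

\bibitem[Gottlieb et~al.(2018)]{gkn2018}
L.-A. Gottlieb, A.~Kontorovich, and P.~Nisnevitch. Near-optimal sample compression for nearest neighbors. \emph{IEEE Transactions on Information Theory}, 64(6), 2018.

\bibitem[Gupta et~al.(2003)]{gupta2003}
A.~Gupta, R.~Krauthgamer, and J.~R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In \emph{FOCS}, 2003.

\bibitem[Gy\"orfi and Weiss(2021)]{gw2021}
L.~Gy\"orfi and R.~Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. \emph{Journal of Machine Learning Research}, 2021. arXiv:2010.00636.

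\bibitem[Gy\"orfi et~al.(2026a)]{gkw2026}
L.~Gy\"orfi, M.~Kroll, and H.~Walk. On public and private binary classification with metric space valued predictors. arXiv:2605.31184, 2026.

\bibitem[Gy\"orfi et~al.(2026b)]{gpww2026}
L.~Gy\"orfi, V.~G. Pestov, H.~Walk, and R.~Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

\bibitem[Hanneke(2021)]{hanneke2021}
S.~Hanneke. Learning whenever learning is possible: Universal learning under general stochastic processes. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Hanneke et~al.(2021)]{hksw2021}
S.~Hanneke, A.~Kontorovich, S.~Sabato, and R.~Weiss. Universal Bayes consistency in metric spaces. \emph{Annals of Statistics}, 49(4):2129--2150, 2021.

\bibitem[Kerem and Weiss(2023)]{kerem2023}
O.~Kerem and R.~Weiss. On error and compression rates for prototype rules. In \emph{AAAI}, 2023. arXiv:2206.08014.

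\bibitem[Kontorovich and Weiss(2015)]{kw2015}
A.~Kontorovich and R.~Weiss. A Bayes consistent 1-NN classifier. In \emph{AISTATS}, 2015. arXiv:1407.0208.

\bibitem[Kontorovich et~al.(2016)]{ksu2017}
A.~Kontorovich, S.~Sabato, and R.~Urner. Active nearest-neighbor learning in metric spaces. In \emph{NIPS}, 2016. arXiv:1605.06792.

\bibitem[Kontorovich et~al.(2017)]{ksw2017}
A.~Kontorovich, S.~Sabato, and R.~Weiss. Nearest-neighbor sample compression: Efficiency, consistency, infinite dimensions. In \emph{NIPS}, 2017. arXiv:1705.08184.

\bibitem[Nobel(1999)]{nobel1999}
A.~B. Nobel. Limits to classification and regression estimation from ergodic processes. \emph{Annals of Statistics}, 27(1):262--273, 1999.

\bibitem[Nobel and Dembo(1993)]{nobel1993}
A.~B. Nobel and A.~Dembo. A note on uniform laws of averages for dependent processes. \emph{Statistics \& Probability Letters}, 17:169--172, 1993.

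\bibitem[Steinwart et~al.(2009)]{steinwart2009}
I.~Steinwart, D.~Hush, and C.~Scovel. Learning from dependent observations. \emph{Journal of Multivariate Analysis}, 100:175--194, 2009.

\bibitem[Stone(1977)]{stone1977}
C.~J. Stone. Consistent nonparametric regression. \emph{Annals of Statistics}, 5(4):595--620, 1977.

\bibitem[von Luxburg and Bousquet(2004)]{luxburg2004}
U.~von Luxburg and O.~Bousquet. Distance-based classification with Lipschitz functions. \emph{Journal of Machine Learning Research}, 5:669--695, 2004.

\bibitem[Yakowitz et~al.(1999)]{yakowitz1999}
S.~Yakowitz, L.~Gy\"orfi, J.~Kieffer, and G.~Morvai. Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. \emph{Journal of Multivariate Analysis}, 71, 1999. arXiv:0712.2592.

\bibitem[Yu(1994)]{yu1994}
B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 22(1):94--116, 1994.

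\end{thebibliography}

\end{document}
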